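# Competitive Closeness Testing with Unequal Sequence Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a symmetric test tailored to two distributions $p$ and $q$ recognizes that they differ, with error probability $e^{-L}$, from $m$ samples of $p$ and $n$ samples of $q$, where $L\le n\le m$. We construct a polynomial-time test that knows neither the distributions nor their alphabet and attains the same error from $N=O(n+nm^{1/6}/\sqrt L)$ samples of $q$ and $O(m+N)$ samples of $p$. For $L$ up to a constant fraction of $n$, we show that this $N$ is optimal up to a constant factor, and we determine all pairs of lengths at which such a test exists up to a factor $O(\log^3m)$. For constant error, $O(m)$ samples in total suffice exactly when $n=O(m^{5/6})$.

## 1. Introduction

A closeness test decides whether two sequences have a common source. It is competitive if, without knowing the alphabet size, it succeeds on every pair of distributions on which some symmetric test succeeds. Acharya, Das, Jafarpour, Orlitsky and Pan [1] introduced this criterion for two sequences of equal length.

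Often one source is much easier to sample than the other, as when a short document is compared with a large corpus. The cost of competitiveness is then described by a region of pairs of lengths. We determine this region up to a polylogarithmic factor, and the number of samples needed from the scarce source up to a constant factor.

### 1.1. Problem definition

Let $p,q$ be unknown distributions on an arbitrarily large finite alphabet $\mathcal A$. A test at lengths $(m,n)$ receives independent *i.i.d.* sequences of $m$ symbols from $p$ and $n$ symbols from $q$, and outputs `same` or `diff`. As in [1], all tests are *symmetric*: relabeling the symbols does not affect them. We allow randomization. This affects only constants, since always giving the likelier answer at most doubles the error.

The pair $(p,q)$ is *$(m,n,\delta)$-different*, or simply *different*, if some test at lengths $(m,n)$ has error at most $\delta$ on $(p,q)$ and on every identical pair. That test may be tailored to $(p,q)$. The lengths $(M,N)$ are *competitive* if a single test at these lengths, depending only on $m,n,\delta$, has error at most $\delta$ on all identical and all different pairs.

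We assume $m\ge n$ and $e^{-n}\le\delta\le1/3$, and write
$$L=\log\frac1\delta,\qquad \epsilon=\frac Ln,\qquad t=1+\frac{m^{1/6}}{\sqrt L},\qquad A=\max(M,N),\qquad B=\min(M,N).$$
Logarithms are natural. The letters $C,c$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. A *Poisson sample of size $s$* is an *i.i.d.* sequence of length $\mathrm{Poi}(s)$. Its symbol counts are independent Poisson variables.

### 1.2. What a long sequence reveals

A symmetric test cannot read labels, but it can recognize symbols by their multiplicities in the long sequence. Section 4 makes the following example precise.

**Example 1** Let $p$ have $k\approx m^{1/3}$ evenly spaced probabilities of order $1/k$. Let $q$ raise half of them and lower the others by a relative amount of order $\sqrt\epsilon$. The long sequence identifies most symbols. A tailored test knows which ones were raised, so $O(n)$ samples of $q$ suffice. A test that does not know the signs needs about $n\sqrt{k/L}$ samples of $q$, even if it knows $p$.

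Alternatively, let all nonzero probabilities of $p$ be at least $C\log m/m$, and let $q$ move mass $C\epsilon$ outside the support of $p$. A tailored test detects this by counting symbols absent from the long sequence. With far fewer than $m$ samples of $p$, absence carries little information. □

### 1.3. Related work on competitive and large alphabet testing

For $m=n$, the main theorems of [1], Theorems 7 and 12, give error $\sqrt\delta\exp(O(n^{2/3}))$. Their sample-complexity form states that $O(n+n^3/L^3)$ samples are competitive. The closest subsequent work is by the same authors with Suresh [2]. Up to logarithmic factors, it proves an upper bound of $n^{3/2}$ and a lower bound of $n^{7/6}$. These upper bounds apply to unequal lengths by raising $n$ to $m$, which loses all benefit from $n$ being small. Other instance-dependent benchmarks are studied in [10, 14], and for uniformity testing in [7].

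Unequal lengths were studied in [4, 6, 9, 10] for a known alphabet size and a prescribed $L_1$ distance. Testing in Hellinger distance was studied in [8, 10]. Here no alphabet size or distance is given, and the main task is to derive effective ones from the existence of a tailored test.

We borrow several ideas. Weighting by an auxiliary sample follows [10], and multiplying two independent differences follows [14]. Sets learned from part of the data are used for testing in [11]. The scale $m^{1/3}$ appears in the analysis of profiles [3, 13]. Our main lemma uses Han's entropy inequality [12], Marton's device of conditioning on a bad event [15], and reverse hypercontractivity [16].

The lower bounds use paired perturbations [17], masking by heavy symbols [5, 18], and Chebyshev moment matching [19]. The first of them extends the idea behind the lower bound of [2].

### 1.4. Closeness tests based on sampled partitions

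Our main test replaces the alphabet by a partition with $O(m^{1/3}+L)$ cells. Grouping symbols by exact multiplicity can produce $\sqrt m$ cells, while ordinary rounding may discard information that a tailored test uses. We therefore use a randomized rounding from which a half-sample can be regenerated with exactly the right distribution.

The *tag* of an integer $z\ge0$ is the following random triple $(a,b,k)$. Draw the *kept count* $X\sim\mathrm{Bin}(z,1/2)$, and put $a=\lceil\sqrt X\rceil$ and $b=\lceil\sqrt z\rceil$. From an urn of $b^2-X$ balls, of which $a^2-X$ are red, draw $b^2-z$ balls without replacement. Let $k$ be the number of red balls drawn.

Take a *long* Poisson sample of size $8m$ from $p$ and tag each symbol's count independently. Call this tag the symbol's *colour*. Next take two *short* Poisson samples of size $128n$, one from $p$ and one from $q$, and tag their counts. The *sampled partition* $\Pi$ groups the symbols whose three tags all agree. Keeping the samples and colours fixed, tag the short samples $n$ times independently to obtain $\Pi_1,\dots,\Pi_n$.

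To compare $p$ and $q$ on a partition, choose sizes $\alpha\ge\beta$ and take five fresh Poisson samples. Let $W_S$ count the occurrences of a cell $S$ in a sample of size $\alpha$ from $p$. Let $X_S,X'_S$ and $Y_S,Y'_S$ be its counts in two samples of size $\beta$ from $p$ and two from $q$. Define
$$T(\Pi)=\sum_{S\in\Pi}\Big(1+\frac{\alpha/\beta}{1+W_S}\Big)\big(\sqrt{X_S}-\sqrt{Y_S}\big)\big(\sqrt{X'_S}-\sqrt{Y'_S}\big).$$
The *comparison test* on a list of partitions outputs `diff` when the average of $T$ exceeds the threshold in Lemma 2. We use three tests, all symmetric and computable in time polynomial in the lengths.

- $\Delta^{\rm tag}$ outputs `diff` if $\Pi_1,\dots,\Pi_n$ have too many cells on average. Otherwise it runs the comparison test on them.
- $\Delta^{\rm sing}$ runs the comparison test on the partition into single symbols.
- $\Delta^{\rm uns}$ compares the masses that $p$ and $q$ give to the symbols unseen in a sample from $q$.

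The results involve three conditions on the lengths:
$$
\begin{aligned}
&\text{(a)}\quad M\ge m\ \text{ and }\ B\ge n+nm^{1/6}/\sqrt L,\\
&\text{(b)}\quad N\ge m\ \text{ and }\ B\ge n\sqrt{m/L},\\
&\text{(c)}\quad B\sqrt{\min(A,m)}\ge mn^2/L^{3/2}.
\end{aligned}
$$
Condition (c) is the leading term of the worst-case tradeoff in [9, Theorem 1.5] for alphabet size $m$ and distance $\epsilon$.

Theorems 8 and 11 show that $(CM,CN)$ is competitive whenever one of these conditions holds. Theorem 17 is the converse for $L\le cn$: every competitive pair has $B\ge ctn$, and satisfies one of the conditions after multiplication by $C\log^3m$. For fixed $\delta$, the least competitive total $M+N$ is as follows (Corollary 18).

| Range of $n$ | Least total | Tight up to |
|---|---|---|
| $n\le m^{1/4}$ | $(mn^2)^{2/3}$ | $O(\log^3m)$ |
| $m^{1/4}\le n\le m^{5/6}$ | $m$ | $O(\log^3m)$ |
| $m^{5/6}\le n\le m$ | $nm^{1/6}$ | a constant |

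For example, when $n=\sqrt m$ we use $O(m)$ samples of $p$ and $O(m^{2/3})$ samples of $q$. Raising $n$ to $m$ costs about $m^{3/2}$ samples of each with [2], and $m^{7/6}$ of each even with an optimal equal-length test. The special case $m=n$ has complexity $\Theta(n+n^{7/6}/\sqrt L)$, which improves the bounds of both [1] and [2].

## 2. Error analysis of the test $\Delta^{\rm tag}$

In Sections 2 and 3 we may assume that $L$ is at least a large constant $L_0$. Otherwise, majority voting makes every different pair $(hm,hn,e^{-L_0})$-different for a constant $h\ge L_0$, and this changes (a)–(c) only by constants. A further majority vote over a constant number of runs reduces an error of $Ce^{-cL}$ to $\delta$.

Each of (a)–(c) implies $B\ge n$. Hence a bounded number of Poisson samples of sizes $O(M)$ from $p$ and $O(N)$ from $q$ fit into lengths $(CM,CN)$, except with probability $e^{-n}\le\delta$. It therefore suffices to attain error $Ce^{-cL}$ using such samples.

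For $X\sim\mathrm{Poi}(x)$, the Chernoff bound and $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$ give
$$\Pr(\sqrt X\ge\sqrt x+u)\le e^{-u^2},\qquad \Pr(\sqrt X\le\sqrt x-u)\le e^{-u^2}.\tag{1}$$
Taking $u^2=2L$ yields a test for a single set.

**Observation 1** *Let $X,Y$ count a fixed set $S$ in Poisson samples of size $s$ from $p$ and $q$. The test that outputs* `diff` *when $|\sqrt X-\sqrt Y|\ge2\sqrt{2L}$ has error at most $4\delta^2$, both when $p=q$ and when $s(\sqrt{p(S)}-\sqrt{q(S)})^2\ge32L$.* □

Let $D$ denote KL divergence and let $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Recall that $H$ is a metric and $H^2\le D$. For a partition $\Pi$, put
$$H^2(\Pi)=\sum_{S\in\Pi}\big(\sqrt{p(S)}-\sqrt{q(S)}\big)^2,\qquad d_\alpha(\Pi)=\sum_{S\in\Pi}\frac{(p(S)-q(S))^2}{p(S)+q(S)+1/\alpha}.$$

**Lemma 2** *There are constants $C_1,C_2$ with the following property. Fix a list of partitions $\Pi_j$. Let $V\ge\min(\alpha,\operatorname{avg}_j|\Pi_j|)$ and $\vartheta=\sqrt{VL}+\alpha L/\beta$. The comparison test with threshold $C_1\vartheta$ has error at most $\delta$, both when $p=q$ and when $\beta\operatorname{avg}_jd_\alpha(\Pi_j)\ge C_2\vartheta$.*

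**Proof** See Appendix A. □

The next two lemmas show that tags determine the law of the kept counts, and that few tags occur.

**Lemma 3** *Given the tag, the law of the kept count does not depend on $z$.*

**Proof** Let $\lceil\sqrt x\rceil=a\le b=\lceil\sqrt z\rceil$. For $x\le z$, the probability of kept count $x$ and tag $(a,b,k)$ is
$$2^{-z}\binom zx\frac{\binom{a^2-x}{k}\binom{b^2-a^2}{b^2-z-k}}{\binom{b^2-x}{b^2-z}}
=\left[2^{-z}z!\,(b^2-z)!\binom{b^2-a^2}{b^2-z-k}\right]\frac{\binom{a^2-x}{k}}{x!\,(b^2-x)!}.$$
The right side is nonzero only if $a^2-z\le k\le a^2-x$, so it also gives the correct value, zero, when $x>z$. The bracket does not involve $x$, and the remaining factor does not involve $z$. □

Consequently, if the entries of any random count vector are tagged independently, then given all tags the kept counts are independent, with laws determined by their own tags.

**Lemma 4** *Each of the following holds with probability at least $1-\delta$.*

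1. *If $p=q$, then $\operatorname{avg}_j|\Pi_j|\le C(m^{1/3}+L)$.*
2. *For any $p,q$, every $\Pi_j$ has at most $C(m^{1/6}+L)$ cells with $p(S)+q(S)\le1/m$.*

**Proof** See Appendix B. □

It remains to show that sampled partitions separate every different pair. We need a special case of reverse hypercontractivity [16], which has a short proof.

**Observation 5** *Let $\bar x$ be* i.i.d.*, and obtain $\bar x'$ by redrawing each coordinate independently with probability $1/2$. For all $f,g\ge0$,*
$$\mathbb E f(\bar x)g(\bar x')\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt g)^2.$$

**Proof** For one coordinate, normalize $\mathbb E\sqrt f=\mathbb E\sqrt g=1$, and let $s$ be the product of the standard deviations of $\sqrt f$ and $\sqrt g$. Then $\mathbb E[fg]\ge(\mathbb E\sqrt{fg})^2\ge1-2s$ and $\mathbb Ef\,\mathbb Eg\ge1+2s$. The left side is the average of these two quantities.

In general, condition on $(x_1,x_1')$ and use induction. Then apply the one-coordinate case to $(\mathbb E\sqrt{f(x_1,\cdot)})^2$ and $(\mathbb E\sqrt{g(x_1',\cdot)})^2$. □

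An *item* is a pair $(I,\sigma)$ of a symbol and a bit. Under the law $P$, the bit is fair, and $I$ is drawn from $p$ if $\sigma=0$ and from $q$ if $\sigma=1$. Under $Q$, the bit is fair and $I$ is drawn independently from $r=(p+q)/2$. Let $G$ be the group of permutations of $\mathcal A$ that preserve colours. The following lemma replaces the long sequence by its colouring.

**Lemma 6** *Let $(p,q)$ be different and let $n_0=32n$. With probability at least $1-3\sqrt\delta$ over the colouring, there is a $G$-invariant set $\mathcal E$ of sequences of $n_0$ items with*
$$P^{n_0}(\mathcal E)\ge1-4\delta^{1/4},\qquad Q^{n_0}(\mathcal E)\le2\delta^{1/8}.$$

**Proof** The kept counts of the long sample, arranged in random order, form a Poisson sample of size $4m$ from $p$. By (1), it has at least $m$ symbols except with probability $e^{-m}\le\delta$. Run the tailored test on its first $m$ symbols and on $\bar y\in\mathcal A^n$, answering `same` if the sample is too short. Let $f(\bar y)$ be the probability of `diff` given the colouring.

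By Lemma 3, the conditional law of the kept sequence is $G$-invariant. Since the test is symmetric, $f$ is $G$-invariant. The quantity $\mathbb E_{p^n}f+\mathbb E_{q^n}(1-f)$ has mean at most $3\delta$. It is therefore at most $\sqrt\delta$ except with probability $3\sqrt\delta$. Fix a colouring for which this holds.

For $\bar x\in\mathcal A^{8n}$, let $F(\bar x)$ be the average of $f$ over all ordered selections of $n$ distinct positions. Put $F_0=\{F\le\delta^{1/4}\}$ and $F_1=\{F\ge1-\delta^{1/4}\}$. By Markov's inequality, $p^{8n}(F_0)$ and $q^{8n}(F_1)$ are at least $1-\delta^{1/4}$.

Draw $\bar x\sim r^{8n}$ and $\bar x'$ as in Observation 5. Except with probability $e^{-n}$, at least $n$ positions are not redrawn. Given this event, select $n$ of them in uniformly random order. The selection $\iota$ is uniform, is independent of $\bar x$, and is also independent of $\bar x'$. As $f(\bar x_\iota)=f(\bar x'_\iota)$,
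$$1_{F_0}(\bar x)1_{F_1}(\bar x')\le1_{F_0}(\bar x)f(\bar x_\iota)+1_{F_1}(\bar x')(1-f(\bar x'_\iota)).$$
The right side has mean at most $2\delta^{1/4}$. Observation 5 now gives
$$r^{8n}(F_0)^2\,r^{8n}(F_1)^2\le2\delta^{1/4}+e^{-n}\le3\delta^{1/4}.$$

Let $\mathcal E$ be the event that, for both $\sigma=0$ and $\sigma=1$, at least $8n$ items have bit $\sigma$ and the symbols of the first $8n$ of them lie in $F_\sigma$. Some bit occurs fewer than $8n$ times with probability at most $2e^{-4n}$. Both claimed bounds follow. □

The next lemma is the main step. The event $\mathcal E$ forces one item's bit to be slightly predictable from the other items, and any such prediction factors through the sampled partition.

**Lemma 7** *Let $(p,q)$ be different and let $c_1=10^{-4}$. Let $h$ be the expectation of $H^2(\Pi)$ given the colouring and the two short samples. Then*
$$\Pr(h\le c_1\epsilon)\le Ce^{-c_1L}.$$

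**Proof** The counts of the short samples can be generated by $\ell\sim\mathrm{Poi}(256n)$ independent items from $P$. Except with probability $e^{-n}$, we have $\ell\ge4n_0$. Fix such an $\ell$ and a colouring as in Lemma 6.

Suppose that $P^\ell(h\le c_1\epsilon)\ge e^{-c_1L}$, and let $R$ be $P^\ell$ conditioned on this event. We derive a contradiction. Since $h$ depends only on counts, $R$ is exchangeable. Moreover, $D(R\|P^\ell)\le c_1L$.

*The last bit is predictable.* Let $\Psi_j$ be the $G$-orbit of $(I_1,\dots,I_j)$, and let $\sigma^j=(\sigma_1,\dots,\sigma_j)$. Writing $\operatorname{Ent}$ for Shannon entropy under $R$, define
$$g_j=\log2-\operatorname{Ent}(\sigma_{j+1}\mid\Psi_{j+1},\sigma^j).$$
Discarding the first item and using exchangeability shows that $g_j$ is nondecreasing.

The event $\mathcal E$, applied to the first $n_0$ items, is determined by $(\Psi_{n_0},\sigma^{n_0})$. Its $R$-probability is at least $1-4e^{-L/4+c_1L}\ge1/2$. By data processing, the divergence between the laws of $(\Psi_{n_0},\sigma^{n_0})$ under $R$ and $Q^\ell$ is at least
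$$\tfrac12\log\frac1{2\delta^{1/8}}-\log2\ge\frac L{16}-2.$$

The symbols have the same law under $P$ and $Q$. By the chain rule, the same divergence is therefore at most
$$c_1L+n_0\log2-\operatorname{Ent}(\sigma^{n_0}\mid\Psi_{n_0})\le c_1L+n_0g_{n_0-1}.$$
The last step uses exchangeability and Han's inequality: a joint entropy is at least the sum of the entropies of each variable given the others. Hence $g_j\ge L/(32n_0)$ for $n_0\le j<\ell$.

*The last item can be replaced by a fresh one.* Let $\kappa_j$ be the expected divergence from $P$ of the conditional law, under $R$, of item $j+1$ given the first $j$ items. The chain rule gives $\sum_{j<\ell}\kappa_j\le c_1L$. By exchangeability and convexity of divergence, $\kappa_j$ is nondecreasing. Thus $\kappa_j\le c_1L/(\ell-j)\le c_1L/n_0$ for $j\le3\ell/4$.

Let $\mu_j$ be the law of $(\Psi_{j+1},\sigma^{j+1})$ under $R$. Let $\nu_j$ be its law when item $j+1$ is replaced by an independent draw from $P$. Then $H^2(\mu_j,\nu_j)\le\kappa_j$. Let a prime denote flipping the last bit.

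For a bit with mean $\theta$, the entropy falls short of $\log 2$ by at most $(1-2\theta)^2\le2(\sqrt\theta-\sqrt{1-\theta})^2$. Hence $g_j\le H^2(\mu_j,\mu_j')$. For $\ell/4\le j\le3\ell/4$, the triangle inequality gives
$$H(\nu_j,\nu_j')\ge\sqrt{g_j}-2\sqrt{\kappa_j}\ge\tfrac18\sqrt{L/n_0}.\tag{2}$$

*The prediction factors through $\Pi$.* Draw $\ell$ items from $R$ and keep each with probability $1/2$. Use the resulting kept counts to form the tags and $\Pi$. Arrange the $J\sim\mathrm{Bin}(\ell,1/2)$ kept items in random order. Given $J=j$, they are distributed as the first $j$ items under $R$.

Append an independent symbol $I^*$. Let $O$ consist of the $G$-orbit of the extended symbol sequence and the $J$ bits. Write $O_p$ and $O_q$ for its laws when $I^*\sim p$ and $I^*\sim q$. Since $\ell/4\le J\le3\ell/4$ with probability at least $1/2$, (2) gives
$$H^2(O_p,O_q)\ge\sum_{\ell/4\le j\le3\ell/4}\Pr(J=j)H^2(\nu_j,\nu_j')\ge\frac{L}{128n_0}=\frac{\epsilon}{4096}.$$

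By Lemma 3, given all tags, the law of the kept items is invariant under exchanging two symbols in one cell of $\Pi$. Such an exchange belongs to $G$. Therefore, given the tags, the law of $O$ depends on $I^*$ only through its cell. Data processing yields
$$H^2(O_p,O_q)\le\mathbb E_RH^2(\Pi)=\mathbb E_Rh\le c_1\epsilon.$$
This contradicts $c_1<1/4096$. □

**Theorem 8** *For all $m\ge n$ and $e^{-n}\le\delta\le1/3$, if $(M,N)$ satisfies* (a)*, then $(CM,CN)$ is competitive.*

**Proof** We fix the parameters of $\Delta^{\rm tag}$. It first outputs `diff` if the average number of cells containing an observed symbol exceeds the bound in Lemma 4(1). Otherwise, since all unobserved symbols share one cell, Lemma 2 applies with $V=C(m^{1/3}+L)\le Ct^2L$. For a large constant $C_3$, take
$$\beta=C_3tn,\qquad\alpha=\min\{t\beta,\max(\beta,m)\}.$$
The samples have sizes $O(m+tn)=O(M)$ from $p$ and $O(tn)=O(N)$ from $q$. Also $\vartheta\le CtL$, with $C$ independent of $C_3$. When $p=q$, the error is at most $2\delta$.

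Now let $(p,q)$ be different. Given the colouring and the short samples, the $n$ variables $H^2(\Pi_j)\in[0,2]$ are independent with mean $h$. Their average is below $h/2$ with probability at most $e^{-nh/16}$. By Lemma 7,
$$\operatorname{avg}_jH^2(\Pi_j)\ge c_1\epsilon/2$$
except with probability $Ce^{-cL}$. Assume this inequality and the conclusion of Lemma 4(2), and assume that the test has not already output `diff`.

Call a cell *light* if $p(S)+q(S)<1/\alpha$, and let $\Lambda$ be the average number of light cells. A light cell contributes at most $1/\alpha$ to $H^2$. Any other cell contributes at most twice its term in $d_\alpha$. Hence
$$2\beta\operatorname{avg}_jd_\alpha(\Pi_j)\ge c_1C_3tL/2-\beta\Lambda/\alpha.$$

If $\alpha=t\beta$, the last term is at most $V/t\le CtL$. Otherwise $\alpha\ge m$, and Lemma 4(2) bounds it by $C(m^{1/6}+L)\le CtL$. For large $C_3$, Lemma 2 shows that the test outputs `diff` except with probability $\delta$. □

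## 3. Error analysis of the tests $\Delta^{\rm sing}$ and $\Delta^{\rm uns}$

With far fewer than $m$ samples of $p$, we cannot construct the sampled partition. Lemma 7 nevertheless restricts how $p$ and $q$ can differ. Write $d_\alpha$, without an argument, for the partition into single symbols. For $S\subseteq\mathcal A$, put
$$u(S)=\sum_{i\in S}(\sqrt{p_i}-\sqrt{q_i})^2,\qquad w(S)=\big(\sqrt{p(S^c)}-\sqrt{q(S^c)}\big)^2.$$

**Observation 9** *Let $S$ contain each symbol $i$ independently with probability $\pi_i$.*

1. *If $\pi_i\le408m(p_i+q_i)$ for all $i$, then $\mathbb Eu(S)\le Cd_m$ and $\mathbb Ee^{mu(S)}\le e^{Cmd_m}$.*
2. *If $(p,q)$ is different and $\pi_i\ge1-e^{-136m(p_i+q_i)}$ for all $i$, then $u(S)+w(S)>c_1\epsilon$ except with probability $Ce^{-c_1L}$.*

**Proof** The bound on the mean follows termwise from $(\sqrt{p_i}-\sqrt{q_i})^2\le(p_i-q_i)^2/(p_i+q_i)$. Symbols with $p_i+q_i\ge1/m$ contribute at most $2d_m$ to $u(S)$. The others contribute independent terms in $[0,1]$ to $mu(S)$, and $e^x\le1+2x$ on $[0,1]$. This proves part 1.

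For part 2, couple $S$ to contain every symbol seen in the long and short samples. The partition into $S^c$ and the single symbols of $S$ then refines every possible $\Pi$. Thus $u(S)+w(S)\ge h$, and Lemma 7 applies. □

**Lemma 10** *Every different pair has $d_m\ge c\epsilon^2$. Moreover, there is a constant $c_2$ such that, if $d_m<c_2\epsilon$, the set $S'$ of symbols seen in a Poisson sample of size $408m$ from $q$ satisfies $w(S')\ge c_1\epsilon/4$ except with probability $Ce^{-cL}$.*

**Proof** Take $\pi_i=1-e^{-136m(p_i+q_i)}$. By Cauchy–Schwarz,
$$w(S)\le|p(S)-q(S)|\le2\sqrt{u(S)}.$$
Since $u(S)\le2$, Observation 9(2) gives $4\sqrt{u(S)}\ge c_1\epsilon$ with probability at least $1/2$. Hence $Cd_m\ge\mathbb Eu(S)\ge c\epsilon^2$.

For the second claim, let $S''$ be independent of $S'$ and contain each symbol with $p_i>2q_i$ independently with probability $\pi_i$. Then $S'\cup S''$ meets the hypothesis of Observation 9(2).

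Put $z=p(S'')+q(S'')$. Removing $S''$ from a set decreases the square root of each of its two masses by an amount in $[0,\sqrt z]$. Consequently,
$$u(S'\cup S'')+w(S'\cup S'')\le u(S')+2w(S')+3z.$$
Because $p_i>2q_i$ on $S''$, we have $z\le18u(S'')$, and so $\mathbb Ez\le Cd_m$. For small $c_2$, the event $3z\le c_1\epsilon/4$ therefore has probability at least $1/2$. It is independent of $S'$, so
$$\Pr\big(u(S')+2w(S')\le3c_1\epsilon/4\big)\le Ce^{-c_1L}.$$
Finally, for small $c_2$, Observation 9(1) gives
$$\Pr\big(u(S')>c_1\epsilon/4\big)\le e^{Cmd_m-c_1m\epsilon/4}\le e^{-c_1L/8}.\qquad\square$$

**Theorem 11** *For all $m\ge n$ and $e^{-n}\le\delta\le1/3$, if $(M,N)$ satisfies* (b) *or* (c)*, then $(CM,CN)$ is competitive.*

**Proof** Both conditions imply $B\ge\sqrt{mL}/\epsilon\ge tn/2$. If $B\ge m$, apply Theorem 8 to $(2M,2N)$.

Otherwise put $A'=\min(A,m)$. Run $\Delta^{\rm sing}$ with $\alpha=V=C_4A'$ and $\beta=C_4B$, where $C_4$ is large. Take the sample of size $\alpha$ from the longer sequence, exchanging $p$ and $q$ in Lemma 2 if necessary.

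As $B\ge\sqrt{A'L}$, we have $\vartheta\le2\sqrt{C_4A'L}$. Also $d_\alpha\ge(A'/m)d_m$. The error is therefore at most $\delta$ when $p=q$, and also when
$$B\sqrt{A'}\,d_m\ge2C_2m\sqrt{L/C_4}.\tag{3}$$

Under (c), $B\sqrt{A'}\ge m\sqrt L/\epsilon^2$. For large $C_4$, Lemma 10 then gives (3) for every different pair.

Under (b), $B\sqrt{A'}\ge m\sqrt L/\epsilon$, so (3) holds whenever $d_m\ge c_2\epsilon$. In this case we also run $\Delta^{\rm uns}$. It forms $S'$ as in Lemma 10 and applies Observation 1 to its complement, with fresh samples of size $128n/c_1$. It has error $Ce^{-cL}$ on identical pairs and on the remaining different pairs. Output `diff` if either test does. □

## 4. Sample complexity of closeness testing

We now prove the converse. Until Theorem 17, assume that $(M,N)$ is competitive, that $L\ge L_0$, and that $\epsilon\le c_0$ for a sufficiently small constant $c_0$.

**Observation 12** *Let $P_0$ be the law of the data under a prior on identical pairs. Let $P_1$ be its law under a prior that gives probability at least $3/4$ to different pairs. If the data supply sequences of lengths $(M,N)$ except with probability $\delta$, then $D(P_1\|P_0)\ge L/4$.*

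**Proof** Run the competitive test, answering `same` if the data are too short. It outputs `diff` with probability at most $\delta$ under $P_0$ and at least $1/2$ under $P_1$. Data processing gives $D(P_1\|P_0)\ge L/2-\log2$. □

The following lemma certifies that the pairs we construct are different.

**Lemma 13** *Either of the following implies that $(p,q)$ is different.*

1. *For independent $X_i\sim\mathrm{Poi}(mp_i/4)$ and some set $\mathcal J$ of integers, the set $S=\{i:X_i\in\mathcal J\}$ satisfies $(\sqrt{p(S)}-\sqrt{q(S)})^2\ge128\epsilon$ with probability at least $1-\delta/2$.*
2. *Every nonzero $p_i$ is at least $8\log m/m$, and $q(\{i:p_i=0\})\ge256\epsilon$.*

**Proof** For part 1, form $S$ and apply Observation 1 with fresh samples of size $n/4$. This test is symmetric. Its samples fit into lengths $(m,n)$ except with probability $2e^{-cn}\le\delta/4$. Its error on $(p,q)$ and on every identical pair is thus at most $\delta/2+\delta/4+4\delta^2\le\delta$.

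For part 2, take $\mathcal J=\{0\}$. Then
$$\mathbb Ee^{mp(S)/8}\le\prod_{p_i>0}(1+e^{-mp_i/8})\le(1+1/m)^m\le e.$$
Hence $p(S)\le16\epsilon$ except with probability $e\delta^2\le\delta/2$. Since $q(S)\ge256\epsilon$, part 1 applies. □

We use the standard second-moment bound [17]. If $r+v$ is a random distribution and $v'$ is an independent copy of $v$, then $D\le\log(1+\chi^2)$ gives
$$D\big(\mathbb E(r+v)^{\otimes\ell}\,\big\|\,r^{\otimes\ell}\big)\le\log\mathbb E\Big(1+\sum_i\frac{v_iv_i'}{r_i}\Big)^\ell\le\log\mathbb E\exp\Big(\ell\sum_i\frac{v_iv_i'}{r_i}\Big).\tag{4}$$

**Lemma 14** $B\ge ctn$.

**Proof** First let $p=(1/3,2/3)$ and $q=(1/3+\eta,2/3-\eta)$, with $\eta=\sqrt{512\epsilon}$. For $\mathcal J=[0,m/8]$, the set $S$ consists of the first symbol except with probability $2e^{-cm}$. So the pair is different by Lemma 13(1). Both divergences between $p$ and $q$ are $O(\epsilon)$. Comparing $(p,q)$ with $(p,p)$ and with $(q,q)$ in Observation 12 gives $B\ge cn$.

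Let $k$ be the largest even integer with $768k^3/m\le e^{-8}$. If $k<2L$, then $t\le C$ and we are done. Otherwise let $r_i=(k+i)\zeta$ for $1\le i\le k$, with $\zeta$ normalizing the sum to 1. Then $\zeta\ge1/(2k^2)$ and $1/(2k)\le r_i\le2/k$.

Choose $\gamma\in[100\sqrt\epsilon/k,\,500\sqrt\epsilon/k]$ such that $\gamma/\zeta$ either is at most $1/4$ or is an integer plus $1/4$. For small $c_0$, we have $\gamma\le1/(2k)$. Let $s_{2j-1}=-s_{2j}$ be independent fair signs, and put $r_i^s=r_i+\gamma s_i$.

We claim that $(p,q)=(r,r^s)$ and $(p,q)=(r^s,r)$ are both different. In either case, the choice of $\gamma$ ensures that symbols of opposite signs have $p$-probabilities at least $\zeta/2$ apart. Let $\mathcal J$ consist of the integers at distance less than $m\zeta/16$ from some $mp_i/4$ with $s_i=1$. Whenever $|X_i-mp_i/4|<m\zeta/16$, the symbol $i$ belongs to $S$ if and only if $s_i=1$.

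By Chebyshev's inequality, this condition fails for each symbol with probability at most $768k^3/m\le e^{-8}$, independently. At least $k/4$ symbols fail with probability at most $2^ke^{-2k}\le\delta/2$. Otherwise $|p(S)-q(S)|\ge\gamma k/4$, and so
$$\big(\sqrt{p(S)}-\sqrt{q(S)}\big)^2\ge(\gamma k)^2/64\ge128\epsilon.$$
Lemma 13(1) proves the claim.

Compare each of these two priors with $(r,r)$. For both $\ell=M$ and $\ell=N$, Observation 12 and (4) give
$$L/4\le\tfrac k2\log\cosh(4k\ell\gamma^2)\le C\ell^2\epsilon^2/k.$$
Thus $B\ge c\sqrt{kL}/\epsilon\ge cnm^{1/6}/\sqrt L$. □

**Lemma 15** $M\ge c\min\big\{m/\log m,\ n\sqrt{m/(L\log m)}\big\}$.

**Proof** Let $k$ be the largest even integer at most $m/(8\log m)$. We may assume $M\le k$. By Lemma 14, we may also assume $n\le k$.

Let $q$ be uniform on $k$ symbols and let $p_i=(1+s_i)/k$. Independently for each $j$, let $s_{2j-1}=-s_{2j}$ be a fair sign with probability $\pi=1024\epsilon$, and zero otherwise. With probability at least $1-e^{-64\epsilon k}\ge3/4$, at least $256\epsilon k$ pairs are nonzero. In that case $(p,q)$ is different by Lemma 13(2). Comparing with $(q,q)$ and using (4),
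$$L/4\le\tfrac k2\log\big(1+\pi^2(\cosh(2M/k)-1)\big)\le C\epsilon^2M^2/k.\qquad\square$$

**Lemma 16** *Either $A\ge cm/\log^3m$, or $B\sqrt A\ge cmn^2/(L^{3/2}\log^3m)$.*

**Proof** See Appendix C. □

**Theorem 17** *There is an absolute constant $C$ such that the following holds for all $m\ge n$ and $e^{-n/C}\le\delta\le1/3$. If $(M,N)$ is competitive, then*
$$\min(M,N)\ge\frac1C\Big(n+\frac{nm^{1/6}}{\sqrt L}\Big),$$
*and $(\lambda M,\lambda N)$ satisfies one of* (a)–(c) *for $\lambda=C\log^3m$.*

**Proof** If $L<L_0$, majority voting makes a constant multiple of $(M,N)$ competitive for the parameters $(m,n,e^{-L_0})$. So assume $L\ge L_0$.

The first claim is Lemma 14, which also gives (a) when $\lambda M\ge m$. If $\lambda M<m\le\lambda N$, Lemma 15 gives (b). If $\lambda A<m$, Lemma 16 gives (c). □

**Corollary 18** *In the range of Theorem 17, the least $N$ in a competitive pair is $\Theta(n+nm^{1/6}/\sqrt L)$, and this order is attained with $M=O(m+N)$. For fixed $\delta$, the least total $M+N$ is given by the table in Section 1.4. It is $O(m)$ if and only if $n=O(m^{5/6})$.*

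**Proof** Theorem 8 and the bound $B\ge ctn$ give the first claim, the last claim, the last row of the table, and the upper bound in its middle row. For $n\le m^{1/4}$, the lengths $M=N=\lceil(mn^2)^{2/3}\rceil$ satisfy (c), so Theorem 11 gives the upper bound in the first row.

Conversely, (a) and (b) require $A\ge m$, while (c) requires $A\ge(mn^2)^{2/3}/L$. Theorem 17 gives the remaining lower bounds. □

## 5. Related and open problems

The upper bounds use the tailored test only on $(p,q)$ and $(p,p)$. They therefore also hold against a benchmark that merely has to distinguish these two known hypotheses.

When $tn\ge m$, our bounds determine the whole competitive region up to constants. Elsewhere the least $N$ is determined up to a constant, but a factor $\log^3m$ remains on the rest of the boundary. We have not treated $\delta<e^{-n}$ or optimized constants.

The test $\Delta^{\rm tag}$ processes $n$ partitions, whereas the efficient tests of [1, 2] run in linear time. It would be useful to attain region (a) in linear time, and to find the corresponding region for classification with long training sequences.

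## Appendix A. Comparing two distributions on a partition

**Proof of Lemma 2** For $X\sim\mathrm{Poi}(x)$, put $g(x)=\mathbb E\sqrt X$. For integers $j\ge2$,
$$\mathbb E|\sqrt X-g(x)|^j\le\min(1,x)\,C^j\sqrt{j!}.$$
For $x\ge1$ this follows from (1). For $x<1$, first bound the left side by $2^j\mathbb EX^{j/2}=2^jx\,\mathbb E(X+1)^{j/2-1}$ and then use (1). Also, by Jensen's inequality,
$$g'(x)=\mathbb E(\sqrt{X+1}-\sqrt X)\ge\frac1{2\sqrt{x+1}}.$$

Fix a cell $S$. Put $x=\beta p(S)$, $y=\beta q(S)$, $\mu=g(x)-g(y)$ and $v=\min(1,x+y)$. The unweighted term of $S$ in $T$ is $Z=(\mu+U)(\mu+U')$, where $U,U'$ are independent and centered. Their absolute moments of order $j\ge2$ are at most $vC^j\sqrt{j!}$.

These bounds give $\mathbb Ee^{sU}\le e^{Cs^2}$ for all $s$. Expanding the exponential also gives $\mathbb Ee^{sUU'}\le e^{Cs^2v^2}$ for $|s|\le c$. By Cauchy–Schwarz,
$$\log\mathbb Ee^{sZ}\le s\mu^2+Cs^2(\mu^2+v^2)\qquad(|s|\le c).$$

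Let $\Gamma=(x-y)^2/(1+x+y)$ and $w=\min(1,x)$. The bound on $g'$ gives $\mu^2\ge\Gamma/4$. Considering $y\le2x$ and $y>2x$ separately gives $v^2\le9w^2+18\Gamma$. Hence, for $0\le s\le c$,
$$\log\mathbb Ee^{-sZ}\le-s\Gamma/8+Cs^2w^2,\qquad\text{and}\qquad\log\mathbb Ee^{sZ}\le Cs^2w^2\ \text{ if }x=y.\tag{5}$$

Now let $\rho=\alpha/\beta$. The weight $\omega=1+\rho/(1+W_S)$ lies in $[1,2\rho]$ and is independent of $Z$. As $W_S\sim\mathrm{Poi}(\rho x)$, we have $\mathbb E(1+W_S)^{-2}\le\min\{1,2/(\rho x)^2\}$. Thus $w^2\mathbb E\omega^2\le6\min(1,\rho x)$. For $0\le s\le c/\rho$, the quantity $s\omega$ is bounded, so
$$\log\mathbb Ee^{Cs^2\omega^2w^2}\le Cs^2\min(1,\alpha p(S)).\tag{6}$$

In the same range of $s$,
$$\log\mathbb Ee^{-s\omega\Gamma/4}\le-cs\,\frac{(x-y)^2}{x+y+1/\rho}.\tag{7}$$
For $x+y\ge1$ this follows from $\omega\ge1$. For $x+y<1$ we have $s\omega\Gamma\le1$, so the left side is at most $-s\Gamma\,\mathbb E\omega/8$. Then use $\Gamma\ge(x-y)^2/2$ and $\mathbb E\omega\ge1/(x+1/\rho)$.

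Apply (5) conditionally on $\omega$, and then use Cauchy–Schwarz with (6) and (7). Multiply over the independent cells of each partition, and apply Hölder's inequality across partitions. For $\bar T=\operatorname{avg}_jT(\Pi_j)$, this gives
$$\log\mathbb Ee^{-s\bar T}\le-cs\beta\operatorname{avg}_jd_\alpha(\Pi_j)+Cs^2V,$$
and $\log\mathbb Ee^{s\bar T}\le Cs^2V$ when $p=q$.

Take $s=cL/\vartheta$, which satisfies $s\le c/\rho$ and $s^2V\le L$. Markov's inequality proves both error bounds when $C_1$, and then $C_2$, are large enough. □

## Appendix B. Number of cells in a sampled partition

**Proof of Lemma 4** Consider the tag of a fixed $z\ge1$. We have $a^2-X\le2\sqrt z$ and $b^2-z\le2\sqrt z$, so $k\le2\sqrt z$. When $X\le3z/4$, the conditional mean of $k$ is
$$\frac{(a^2-X)(b^2-z)}{b^2-X}\le16.$$
The $j$th factorial moment of a hypergeometric variable is at most the $j$th power of its mean, and $\Pr(X>3z/4)\le e^{-z/8}$. So each moment of $k$ is bounded uniformly in $z$. The same holds for $|a-b/\sqrt2|$, because $|\sqrt X-\sqrt{z/2}|\le|X-z/2|/\sqrt{z/2}$. The tag of $0$ is $(0,0,0)$.

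We will also use that a sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $2\mu+L$ with probability at most $e^{-L}$.

*Part 1.* Let $p=q$, $K=m^{1/3}$ and $\gamma=4\sqrt{n/m}$. For a symbol with colour $(a_0,b_0,k_0)$ and short-sample tags $(a_1,b_1,k_1)$ and $(a_2,b_2,k_2)$, define
$$\xi=1+\sum_{j=0}^2\big(k_j+|a_j-b_j/\sqrt2|\big)+\sum_{j=1}^2|b_j-\gamma b_0|.$$
By the preceding bounds and (1), $\mathbb E\xi^{64}\le C$.

Call a triple of tags *regular* if $(1+b_0)\xi^{16}\le K$. Given $1+b_0=j$, each of the other eight coordinates of a regular triple can be chosen, in turn, in at most $C(K/j)^{1/16}$ ways. Hence there are at most $\sum_{j\le K}C\sqrt{K/j}\le CK$ regular triples.

Let $Z$ be the total count of symbol $i$ in the three samples. Unobserved symbols are regular, so
$$\Pr(i\text{ is irregular})\le K^{-2}\,\mathbb E\big[(1+b_0)^2\xi^{32}1_{Z>0}\big]\le Cmp_i/K^2.$$
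For $mp_i\ge1$, the last step is Cauchy–Schwarz. For $mp_i<1$, the integrand is at most $CZ^{17}$, and $Z$ is Poisson with mean at most $264mp_i$.

The fraction of the $n$ taggings in which $i$ is irregular lies in $[0,1]$. These fractions are independent across symbols and have total mean at most $Cm/K^2=CK$. Their sum is therefore at most $CK+L$ except with probability $\delta$. Each irregular symbol adds at most one cell, which proves part 1.

*Part 2.* Put $y=m^{1/27}$. Symbols with $Z\le y$ have at most $Cy^{9/2}=Cm^{1/6}$ possible triples of tags. If $p_i+q_i\le1/m$, then $Z$ is Poisson with mean at most $136m(p_i+q_i)\le136$, so
$$\Pr(Z>y)\le\mathbb EZ^{27}/m\le C(p_i+q_i).$$
Except with probability $\delta$, at most $C+L$ such symbols have $Z>y$. This event depends only on the counts, so the bound holds for all $\Pi_j$ simultaneously. □

## Appendix C. Hiding mass outside the support

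**Proof of Lemma 16** We construct different pairs whose effect on shorter samples nearly cancels to first order.

*Interpolation weights.* Let $k=\lceil\log m\rceil$. Let $u_0,\dots,u_k$ be the extremal points of the Chebyshev polynomial $T_k$, mapped affinely to $[1,1+k^2]$. Lagrange interpolation gives numbers $\lambda_j$ such that
$$\sum_j\lambda_jf(u_j)=f(0)\quad\text{for all polynomials $f$ of degree at most }k.\tag{8}$$
Their signs $s_j$ alternate. Applying (8) to the mapped Chebyshev polynomial gives
$$\sum_j|\lambda_j|=T_k(1+2/k^2)\le\cosh2<4.$$

Put $v=576\log m/m$, $v_j=u_jv$ and $v_*=(1+k^2)v\le C\log^3m/m$. Let $\alpha=2A$ and $\beta=2B$. If $\alpha v_*>1$, the first alternative of the lemma holds. Assume therefore that $\alpha v_*\le1$.

*The priors.* We build random measures $\mu$ and $\nu$ for the sources of the sequences of lengths $A$ and $B$, respectively. Let $\eta=10^4\epsilon$ if $\mu$ represents $q$, and $\eta=-10^4\epsilon$ otherwise. For small $c_0$, $|\eta|\le1/2$. Include the following symbols, with independent Poisson numbers:

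- one symbol of weight 1 in both measures;
- $\mathrm{Poi}(\alpha)$ symbols of weight $1/\alpha$ in both;
- for each $j$, $\mathrm{Poi}(|\lambda_j|/v_j)$ symbols of weight $v_j$ in $\mu$ and $v_j(1+\eta s_j)$ in $\nu$;
- total weight $|\eta|$, spread evenly over $\ell$ new symbols, in the measure representing $q$ only.

The alternative prior is the normalization of $(\mu,\nu)$. The null prior is the normalization of $(\mu,\mu)$.

Both total weights are at least 1 and are bounded by a common variable of mean at most 9. With probability at least $3/4$, both are thus at most 36. Then every nonzero $p_i$ is at least $v/72=8\log m/m$, and $q(\{i:p_i=0\})\ge|\eta|/36\ge256\epsilon$. By Lemma 13(2), the pair is different.

Observe independent counts $\mathrm{Poi}(\alpha\mu_i)$ and $\mathrm{Poi}(\beta\nu_i)$, with $\mu$ replacing $\nu$ under the null. They supply sequences of the required lengths except with probability $2e^{-cB}$. This is at most $\delta$, by Lemma 14 and $\epsilon\le c_0$.

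A symmetric test can be simulated from the *profile*, which lists the number of symbols with each count pair $(a,b)\ne(0,0)$. The counts of the symbol of weight 1 are independent of the rest and have the same law under both priors, so we may omit them. As $\ell\to\infty$, the law of the remaining profile converges in total variation to that of independent Poisson entries. Denote their means by $\Lambda_1(a,b)$ under the alternative and $\Lambda_0(a,b)$ under the null.

The probability bounds in the proof of Observation 12 pass to this limit. Since $D(\mathrm{Poi}(x)\|\mathrm{Poi}(y))\le(x-y)^2/y$,
$$\frac L4\le\sum_{(a,b)\ne(0,0)}\frac{(\Lambda_1(a,b)-\Lambda_0(a,b))^2}{\Lambda_0(a,b)}.\tag{9}$$

*Bounding the divergence.* Put $\theta=\beta/\alpha\le1$ and $x_j=\alpha v_j\le1$. Let $P_{x,w}$ be the mass function of $\mathrm{Poi}(x)\times\mathrm{Poi}(\theta w)$. The symbols of weight $1/\alpha$ give $\Lambda_0\ge\alpha P_{1,1}$.

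In the limit, the $\ell$ new symbols contribute $-\eta\beta$ to $\Lambda_1-\Lambda_0$ at $(0,1)$, and nothing elsewhere. Away from $(0,0)$ we therefore have $\Lambda_1-\Lambda_0=\alpha\Gamma$, where
$$\Gamma=\sum_j\frac{|\lambda_j|}{x_j}\big(P_{x_j,\,x_j(1+\eta s_j)}-P_{x_j,\,x_j}\big)-\eta\,\partial_wP_{0,w}\big|_{w=0}.$$

In the orthonormal Charlier basis of $L^2(P_{1,1})$, the function $P_{x,w}/P_{1,1}$ has coefficients $\theta^{l/2}(x-1)^h(w-1)^l/\sqrt{h!\,l!}$, for $h,l\ge0$. By Parseval's identity, the right side of (9) is at most $\alpha\sum_{h,l}\theta^l\gamma_{hl}^2/(h!\,l!)$. Here $\gamma_{h0}=0$, and for $l\ge1$,
$$\gamma_{hl}=\sum_j\frac{|\lambda_j|}{x_j}(x_j-1)^h\big[(x_j-1+\eta s_jx_j)^l-(x_j-1)^l\big]-\eta l(-1)^{h+l-1}.$$

All bases of these powers lie in $[-1,1]$. Taylor's theorem gives
$$\gamma_{hl}=\eta l\Big[\sum_j\lambda_j(x_j-1)^{h+l-1}-(-1)^{h+l-1}\Big]+R_{hl},\qquad|R_{hl}|\le4\binom l2\eta^2\alpha v_*.$$
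By (8), the bracket vanishes when $h+l-1\le k$. It is always at most 5 in absolute value. Since $R_{h1}=0$, (9) yields
$$\frac L4\le C\alpha\theta^2\eta^4(\alpha v_*)^2+C\alpha\sum_{j>k}\frac{j^22^j}{j!}.$$

The last term is at most 1, because $\alpha\le m\le e^k$ and $m\ge L_0/c_0$ is large. Hence $AB^2\epsilon^4v_*^2\ge cL$, which gives
$$B\sqrt A\ge\frac{c\sqrt L}{\epsilon^2v_*}\ge\frac{c\,mn^2}{L^{3/2}\log^3m}.\qquad\square$$
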